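# Between Scarcity and Abundance: The Optimal Ratio for Online Fair Allocation of Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** For max-min fair allocation of $C$ reusable units, Liu and Hajiesmaili prove a competitive ratio of $1-O(\sqrt{\log C/C})$, which jumps to $1$ when $C$ reaches the maximum usage duration $d$. This paper asks what lies between these regimes. We characterize the optimal ratio $\alpha^*(C,d)$ against their steady-state benchmark. For all $1\le C<d$, with $s=d-C$, we show that

$$1-\alpha^*(C,d)=\Theta\left(\min\left\{\frac sd,\ \sqrt{\frac{s}{Cd}\,\ln\frac{ed}{s}}\right\}\right).$$

We also find the leading constant when $C/d\to0$ and when $C/d\to1$. A logarithm is unnecessary in the first regime and unavoidable in the second, and there is a phase transition at $s=\ln d$. A polynomial-time algorithm attains $\alpha^*(C,d)$ exactly, with $\tilde O(\sqrt T)$ regret under bandit feedback.

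**Additional Key Words and Phrases:** Reusable resources, Max-min fairness, Loss systems

## 1 Introduction

Consider a system that receives one request per time slot and lends a unit to each accepted request for at most $d$ slots. With $d$ units, it never runs out. With fewer, it relies on some requests being declined or finishing early, and random fluctuations can leave it without a free unit.

Liu and Hajiesmaili [15] study this system with several utility types, unknown distributions and bandit feedback. They call a policy $(\alpha,\beta)$-competitive if its time-averaged max-min utility is at least $\alpha\cdot\mathrm{OPT}^*-O(T^{\beta-1})$, up to logarithmic factors. Through a steady-state linear program (LP), they obtain the guarantee $(1-O(\sqrt{\log C/C}),2/3)$ in general and $(1,2/3)$ when $C\ge d$.

The first ratio does not involve $d$, so it treats a system that is one unit short of abundance like one with arbitrarily long usage durations. This suggests the question studied here: *how does the best possible ratio approach one as the capacity approaches the maximum duration?*

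**Contributions.** We answer this question for every pair $(C,d)$.

► *The optimal ratio.* We reduce $\alpha^*(C,d)$ exactly to an extremal problem over one duration distribution (Theorem 1). We solve that problem up to absolute constants everywhere, and to first order at both ends (Theorem 2). For example, the loss $1-\alpha^*$ is asymptotic to $\sqrt{2s\ln(d/s)}/d$ when $\ln d\ll s\ll d$. When $s\le\ln d$, it is asymptotic to $s/d$, which is the cost of simply closing $s$ out of every $d$ slots.

► *Algorithm design.* An optimistic LP rule achieves the guarantee $(\alpha^*(C,d),1/2)$ under bandit feedback (Theorem 3). It needs neither discarding nor forced exploration.

► *Extensions.* We characterize the best ratio of static policies against $\mathrm{OPT}^*$ itself, using a theorem on juggling patterns (Theorem 4). We also show that the phase transition persists under time-varying arrivals (Theorem 5).

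## 2 Related Works

### 2.1 Reusable Resource Allocation

Table 1 lists the closest results. Throughout, the Erlang loss function is
$$B(C,\rho)=\frac{\rho^C/C!}{\sum_{n=0}^C\rho^n/n!}.$$
It increases with $\rho$, and $B(C,C)\sim B(C,C-1)\sim\sqrt{2/(\pi C)}$.

**Table 1.** Closely related guarantees.

| Paper | Arrivals | Bandit feedback | Loss ($1-$ ratio) |
|---|---|---|---|
| [9] | slotted | no | about $1/2$ (for $C=1$, fixed duration) |
| [10, 19] | slotted | no | $O(\sqrt{\log C/C})$ |
| [15] | slotted | yes | $O(\sqrt{\log C/C})$, and $0$ if $C\ge d$ |
| [3, 14] | Poisson | no | $B(C,C)$ |
| This paper | slotted | yes | optimal against the LP for every $(C,d)$ |

For Poisson arrivals, Levi and Radovanović [14] obtain the ratio $1-B(C,C)$. Aminian, Niazadeh and Nuti [3] reach this constant through stationary contention resolution, and report a companion result for non-homogeneous Poisson arrivals. Elmachtoub and Shi [8], building on [6], show that static pricing earns a $1-B(C,C-1)$ fraction of the dynamic optimum.

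These bounds depend only on $C$, since blocking in a stationary Poisson loss system depends on durations only through their mean. That property fails in the slotted model. We show that the Erlang bounds nevertheless remain valid, and that they overstate the loss by an unbounded factor as $C/d\to1$. In a different, adversarial model, Baek and Wang [4] also obtain ratios that improve when units return quickly.

### 2.2 Fairness in Resource Allocation

Max-min objectives for reusable resources appear in [15, 19]. When $C\ge d$, the capacity constraint disappears and the problem becomes one of horizon fairness, as in [7]. Our results cover the passage between these settings.

## 3 System Model and Motivating Applications

### 3.1 Problem formulation

We use the model of [15] and write $d$ for $d_{\max}$. There are $J$ request types, $K$ non-null actions and $I$ utility types. In each slot $t$, a type $j(t)$ is drawn independently from a distribution $\boldsymbol p$ with positive entries. The slot is *open* if fewer than $C$ units are occupied at its start, and *blocked* otherwise. The system starts empty.

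In an open slot, the controller either rejects the request or takes an action $k$. The action produces a fresh outcome
$$(R_1(t),\dots,R_I(t),D(t))\in[-1,1]^I\times\{1,\dots,d\},$$
whose law depends on $(j(t),k)$ and has means $r_{ijk}$ and $d_{jk}$. One unit is then occupied in slots $t,\dots,t+D(t)-1$. Rejected and blocked requests yield nothing.

**Feedback model.** The controller observes every type. After acting, it observes the outcome of the chosen action only. It knows $C$ and $d$, but neither the distributions nor the horizon $T$.

**Objective.** The goal is to maximize $\min_i\mathbf E[\frac1T\sum_{t\le T}R_i(t)]$. Let $\mathrm{OPT}^*_T$ be the optimum over non-anticipatory policies that know the distributions. Repeating an optimal $T$-slot policy, with $d$ idle slots between repetitions, earns $\frac{T}{T+d}\mathrm{OPT}^*_T$ in the long run. Hence $\mathrm{OPT}^*_\infty=\lim_T\mathrm{OPT}^*_T$ exists.

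Units beyond the $d$-th are never needed, so we assume $C\le d$ and put $s=d-C$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 3.2 Motivating example

Suppose that an inference service admits at most one request per tick and caps its running time at $d$ ticks. Most requests reach the cap, but a fraction $s/\ell$ finish $\ell$ ticks early, where $s\ll\ell\ll d$. On average, $d-s$ units suffice.

The number of units saved by early finishes fluctuates on the short time scale $\ell$. A lost request, however, reduces occupancy for nearly $d$ ticks. In each period of length $d$, the service therefore pays for the *worst* of about $d/\ell$ independent fluctuations. For a suitable $\ell$, this example turns out to be asymptotically the hardest as $C/d\to1$.

## 4 Algorithm

### 4.1 Preliminaries

A *rule* is a vector $\boldsymbol x\ge0$ with $\sum_kx_{jk}\le1$ for every $j$. Its *static policy* answers type $j$ with action $k$ with probability $x_{jk}$, independently in each open slot. Let $r_i(\boldsymbol x)=\sum_{j,k}p_jr_{ijk}x_{jk}$. Let $X_{\boldsymbol x}$ be the duration generated in an open slot, counting a rejection as $0$. The steady-state benchmark (OFARR-S) of [15] is
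$$\lambda^*=\max\Big\{\min_ir_i(\boldsymbol x):\ \mathbf EX_{\boldsymbol x}=\sum_{j,k}p_jd_{jk}x_{jk}\le C\Big\}\in[0,1].$$
If a policy uses the pair $(j,k)$ a total of $N_{jk}$ times in $T$ slots, then $x_{jk}=\mathbf EN_{jk}/(p_j(T+d))$ is feasible. Therefore
$$T\cdot\mathrm{OPT}^*_T\le(T+d)\lambda^*.\tag{1}$$

A fully informed policy has ratio one against $\mathrm{OPT}^*_T$ by definition. The best ratio that any policy can guarantee against the LP is
$$\alpha^*(C,d)=\inf\ \mathrm{OPT}^*_\infty/\lambda^*,$$
where the infimum is over all instances with parameters $(C,d)$ and $\lambda^*>0$.

For a random variable $X$ on $\{0,\dots,d\}$, the *loss system driven by $X$* draws an independent copy of $X$ in each open slot and occupies a unit for that long. Let $f_X(n)$ be its expected number of open slots among the first $n$, starting empty.

**Lemma 1.** *The availability $\theta(X)=\lim_nf_X(n)/n$ exists and has the following properties.*

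(a) *$f_X(n)\ge\theta(X)\,n$ for all $n$.*

(b) *From any initial state, and for any bounded stopping time $\tau$, the expected number of open slots among the first $\tau$ is at least $\theta(X)(\mathbf E\tau-2d)$.*

(c) *If $\mathbf P(X'=v)\ge q\,\mathbf P(X=v)$ for all $v$, then $\theta(X)\ge q\,\theta(X')$.*

(d) *$\theta$ is nonincreasing in the stochastic order, and $\theta(X)\ge C/d$.*

By part (c), discarding the decisions of a static policy independently at random never increases the rate at which requests are served.

### 4.2 Algorithm design

The algorithm, Optimistic Static Rule (OSR), combines an optimistic LP, as in [1, 15], with the doubling epochs of [12]. An epoch starting in slot $t$ has three procedures.

**Procedure ①: estimation.** Let $N_{jk}$ be the counts and $\tilde{\boldsymbol p},\tilde{\boldsymbol r},\tilde{\boldsymbol d}$ the empirical estimates from slots before $t$. Estimates without data take arbitrary admissible values. Set
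$$\Lambda_t=\ln(8IJKt^4),\qquad\omega_{jk}=\sqrt{\frac{2\Lambda_t}{\max\{1,N_{jk}\}}},\qquad\epsilon=2\sqrt{\frac{J+\Lambda_t}{t}},$$
$$\hat r_{ijk}=\min\{1,\tilde r_{ijk}+\omega_{jk}\},\qquad\hat d_{jk}=\max\{1,\tilde d_{jk}-d\,\omega_{jk}\}.$$

**Procedure ②: planning.** Compute a rule $\boldsymbol x$ that maximizes $\min_i\sum_{j,k}\tilde p_j\hat r_{ijk}x_{jk}$ subject to $\sum_{j,k}\tilde p_j\hat d_{jk}x_{jk}\le C+d\epsilon$.

**Procedure ③: execution.** Run the static policy of $\boldsymbol x$. End the epoch after any slot whose index is a power of two, or in which some count becomes a power of two (including $1$).

## 5 Main Theoretical Results and Analysis

### 5.1 The optimal ratio

The first theorem removes types, actions and utilities from the problem.

**Theorem 1.** *For all $C\le d$,*
$$\alpha^*(C,d)=\inf\{\theta(X):\ X\in\{0,\dots,d\},\ \mathbf EX\le C\}.$$
*The static policy of an optimal LP solution earns at least $\alpha^*(C,d)\lambda^*$ at every horizon.*

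To evaluate the infimum, define
$$\psi(u)=u+(1-u)\ln(1-u)=\sum_{n\ge2}\frac{u^n}{n(n-1)},\qquad0\le u\le1.$$
Let $\varphi$ equal $\psi^{-1}$ on $[0,1]$ and $1$ on $[1,\infty)$. Then $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. For $s\ge1$, put
$$L=\ln(d/s),\qquad h=s\,\varphi(L/s).$$
Since $u^2/2\le\psi(u)\le u^2$,
$$\min\{s,\sqrt{sL}\}\le h\le\min\{s,\sqrt{2sL}\}.\tag{2}$$

**Theorem 2.** *There is an absolute constant $L_0$ such that the following hold for all $1\le C<d$.*

(a) $\dfrac sd\,B(C,C)\le1-\alpha^*(C,d)\le\min\left\{\dfrac sd,\ B\left(C,C-\dfrac Cd\right)\right\}.$

(b) *If $L\ge L_0$, then* $1-\alpha^*(C,d)=\big(1+O(L^{-1/2})\big)\dfrac hd.$

(c) $1-\alpha^*(C,d)=\Theta\left(\min\left\{\dfrac sd,\ \sqrt{\dfrac{s(1+L)}{Cd}}\right\}\right).$

Table 2 spells out the regimes. Its last two rows show the phase transition: rationing by the calendar, which loses $s/d$, is optimal to first order up to $s\sim\ln d$ and no further.

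**Table 2.** The optimal loss as $d\to\infty$.

| Regime | $1-\alpha^*(C,d)$ |
|---|---|
| $C/d\to0$ | $\sim B(C,C)$ |
| $C/d\to c\in(0,1)$ | of order $C^{-1/2}$ |
| $\ln d\ll s\ll d$ | $\sim\sqrt{2s\ln(d/s)}\,/\,d$ |
| $s\sim\gamma\ln d$ with $\gamma>1$ | $\sim\varphi(1/\gamma)\,s/d$, where $\varphi(1/\gamma)<1$ |
| $1\le s\le\ln d$ | $\sim s/d$ |

### 5.2 Main competitive results

The optimal ratio can be attained without knowing the distributions.

**Theorem 3.** *Under bandit feedback, OSR guarantees for every $T$ that*
$$\min_i\mathbf E\sum_{t=1}^TR_i(t)\ \ge\ \alpha^*(C,d)\,T\lambda^*-O\left(\frac dC\sqrt{JKT\ln(2IJKT)}+dJK\ln(2T)\right).$$
*The same bound holds with $\mathrm{OPT}^*_T$ in place of $\lambda^*$.*

By the definition of $\alpha^*$, no algorithm with a sublinear additive term has a larger ratio against $\lambda^*$. For $C=10<d$, the ratio proved in [15] is about $0.35$, whereas $\alpha^*(10,d)>0.785$. The exponent of $T$ also falls from $2/3$ to $1/2$, and the dependence on $\min_jp_j$ disappears.

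### 5.3 Proof of Theorem 2

We break the proof into five lemmas. Proofs not given here are in the Appendix. The first two compare the slotted system with the Erlang formula.

**Lemma 2.** *For every $X$, we have $1-\theta(X)\le B(C,\mathbf E(X-1)^+)$.*

**Lemma 3.** *Let $\rho>0$, $s\ge1$ and $q=\rho/(\rho+s)$. Suppose that $X=d$ with probability $q$ and $X\le1$ otherwise. Then, for $W\sim\mathrm{Bin}(d,q)$,*
$$1-\theta(X)=\frac sd\,\mathbf P(W=C\mid W\le C)\ \ge\ \frac sd\,B(C,\rho).$$

**Remark 1.** For $C=1$, these lemmas give $\alpha^*(1,d)=d/(2d-1)$, so the fixed duration studied in [9] is the worst case. This does not persist. For $\rho=C$, Stirling's formula shows that the loss in Lemma 3 is $O(\sqrt{s/(Cd)})$. This is smaller than the worst case by an unbounded factor when $1\ll s\ll d$.

Near the threshold, we compare with a system of unlimited capacity. Assume $\mathbf EX=C$, and draw a duration $X_u$ in every slot $u$, whether open or blocked. For $t\ge d$, let
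$$Z_t=\#\{u\in(t-d,t]:\ u+X_u\le t\}.$$
This sequence is stationary. Each $Z_t$ is a sum of independent indicators, with mean $\sum_{v=0}^{d-1}\mathbf P(X\le v)=s$. Define
$$H(w)=\mathbf E\max_{d\le t<d+w}(s-Z_t)^+.$$

**Lemma 4.** *If $\mathbf EX=C$, then for every integer $w\ge1$,*
$$w\,\mathbf P(X\ge w)\,(1-\theta(X))\ \le\ H(w)\ \le\ (w+d)\,(1-\theta(X)).$$

*Proof.* Let $G_t$ count the blocked slots $u\le t$ with $u+X_u>t$. The number of units in use during slot $t$ is $d-Z_t-G_t$. This is at most $C$, and it equals $C$ when $t$ is blocked. Hence
$$G_t\ge s-Z_t,\quad\text{with equality if $t$ is blocked.}\tag{3}$$

Fix a window of $w$ consecutive slots. Every blocked slot $u$ in the window with $X_u\ge w$ is counted by $G_t$ at the window's last blocked slot $t$. By (3), the expected number of such $u$ is at most $H(w)$. Moreover, $X_u$ is independent of whether $u$ is blocked. Averaging over translates of the window gives the left inequality.

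Conversely, for $t$ in the window, every slot counted by $G_t$ lies in the window or in the $d$ slots before it. By (3), these $w+d$ slots contain at least $H(w)$ blocked slots in expectation. Averaging gives the right inequality. ∎

The next two lemmas determine how large $H$ can be.

**Lemma 5.** *If $L\ge L_0$, every $X\in\{0,\dots,d\}$ with mean $C$ satisfies $H(d)\le(1+O(L^{-1/2}))h$.*

**Lemma 6.** *Let $L\ge L_0$ and $n=\lceil L\rceil$. Let $X=d-ns$ with probability $1/n$, and $X=d$ otherwise. Then $X\ge1$, $\mathbf EX=C$, and $H(w)\ge(1-O(L^{-1/2}))h$ for some $w\le d/n$.*

We can now prove Theorem 2.

*Part (a).* The lower bound is Lemma 3 with $\rho=C$ and $X\in\{0,d\}$, which has mean $C$. The upper bounds follow from Lemma 1(d), Lemma 2 and the inequality $(X-1)^+\le(1-1/d)X$.

*Part (b).* By Lemma 1(d), it suffices to consider $\mathbf EX=C$. Take $w=d-\lceil\sqrt{sd}\rceil$. Markov's inequality for $d-X$ gives $\mathbf P(X<w)\le\sqrt{s/d}=e^{-L/2}$. Thus $w\,\mathbf P(X\ge w)\ge(1-3e^{-L/2})d$. Since $H(w)\le H(d)$, Lemmas 4 and 5 give the upper bound. Lemmas 4 and 6 give the lower bound.

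*Part (c).* Choose $L_0$ so that the relative error in (b) is at most $1/2$. If $L\ge L_0$, then $C=\Theta(d)$, and the claim follows from (b) and (2). Otherwise $s/d=\Theta(1)$, and (a) shows that both sides are $\Theta(C^{-1/2})$. ∎

## 6 Extending to Other Benchmarks and Time-varying Arrivals

### 6.1 Static policies against the dynamic optimum

The algorithm of [15] and OSR are both static within each epoch. We show that, for static policies, the loss in Theorem 2 is not an artifact of the LP benchmark. Define
$$\sigma^*(C,d)=\inf\ \frac{\sup_{\boldsymbol x}\theta(X_{\boldsymbol x})\min_ir_i(\boldsymbol x)}{\mathrm{OPT}^*_\infty},$$
where the infimum is over instances with $\mathrm{OPT}^*_\infty>0$. The numerator is the long-run value of the best single static policy.

**Theorem 4.** *For $1\le C<d$,*
$$\sigma^*(C,d)=\inf_{Y\in\{1,\dots,d\}}\theta(Y)\max\{1,\mathbf EY/C\},\tag{4}$$
*and*
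$$\frac sd\,B(C,C-1)\le1-\sigma^*(C,d)\le B(C,C-1).$$
*For $C\ge2$, parts (b) and (c) of Theorem 2 also hold for $\sigma^*$.*

Thus the constant $1-B(C,C-1)$, proved in [8] for Poisson pricing, equals $\inf_d\sigma^*(C,d)$ at every capacity. Its minimum over $C$ is $15/19$ [8, Theorem 1]. In the hard instances, fairness forces a prescribed mix of durations, which a dynamic policy can arrange without wasting any capacity.

### 6.2 Time-varying arrivals

Suppose now that types are independent with known distributions that vary with $t$, as in [10]. The relaxation (OFARR-R) of [15] then chooses a rule for each slot. The resulting durations $X_u$ must satisfy $\sum_{u\le t}\mathbf P(u+X_u>t)\le C$ for all $t$. Let $\lambda^R$ be its optimal time-averaged max-min utility.

**Theorem 5.** *If $1\le s\le\sqrt d$, some policy earns at least*
$$\left(1-\frac{\min\{s,\ s\,\varphi(\ln d/s)+3\}}{d}\right)\lambda^R.$$

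Stationary instances satisfy $\lambda^R\ge\lambda^*$. By Theorem 2, this loss therefore has the optimal order, and it has the optimal leading constant when $s=d^{o(1)}$. In particular, the transition remains at $s=\ln d$.

## 7 Conclusion

We determined how the optimal ratio rises to one as the capacity approaches the maximum duration, and attained it under bandit feedback. We did not determine the leading constant of the loss when $C/d$ tends to a limit in $(0,1)$. We also make no optimality claim for the dependence of the additive term in Theorem 3 on $d$ and $C$.

## A Proofs

We begin with two supporting lemmas. The first couples durations in order of use, a standard device for closed queueing networks [17].

**Lemma 7.** *Fix some jobs already in progress, a set $\mathcal E$ of eligible slots, and positive integers $Y_1,Y_2,\dots$. The greedy schedule starts its $n$-th job, of duration $Y_n$, in the first open slot $a_n\in\mathcal E$ after $a_{n-1}$. Suppose that another feasible schedule starts jobs in slots $b_1<b_2<\cdots$ of $\mathcal E$, with durations $Y'_n\ge Y_n$. Then $a_n\le b_n$ for all $n$.*

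*Proof.* Suppose $a_i\le b_i$ for all $i<n$. If the $i$-th greedy job is running in slot $b_n$, then so is the other schedule's $i$-th job. The first $n-1$ greedy jobs therefore leave a unit free in slot $b_n>a_{n-1}$. ∎

**Lemma 8 (Hall [11]).** *Any $n$ integers whose sum is divisible by $n$ can be ordered as $g_1,\dots,g_n$ so that the numbers $t+g_t$ are distinct modulo $n$.*

### A.1 Proof of Lemma 1

Replacing $X$ by $Y=\max\{X,1\}$ does not change which slots are open. The loss system is then the greedy schedule with all slots eligible. Write $f=f_X$.

From any initial state, the new jobs form a schedule that is also feasible from the empty state. By Lemma 7, at most $f(n)$ of the next $n$ slots are open in expectation. Hence $f$ is subadditive, and $\theta=\lim f(n)/n=\inf f(n)/n$. This proves (a).

Compare greedy with the schedule that alternates $n$ greedy slots and $d$ idle slots. This gives $f(n)\le\theta(n+d)$. From an arbitrary state, compare greedy with the schedule that first idles for $d$ slots. Together, these comparisons show that the expected number of open slots among the next $n$ always lies in $[\theta(n-d),\theta(n+d)]$. For $\tau\le n$, subtracting the slots after $\tau$ leaves at least $\theta(n-d)-\theta\,\mathbf E(n-\tau+d)$. This proves (b).

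For (c), generate each copy of $X'$ as a copy of $X$ with probability $q$, and from a residual law otherwise. The jobs of the first kind form a feasible schedule whose successive durations are independent copies of $Y$. Lemma 7 gives $qf_{X'}(n)\le f_X(n)$.

Monotonicity in (d) is immediate from Lemma 7. Finally, starting jobs in the first $C$ of every $d$ slots is always feasible, so $\theta\ge C/d$. ∎

### A.2 Proof of Theorem 1

Let $\boldsymbol x^*$ solve the LP. The draws in a slot are independent of whether it is open. The static policy therefore earns expected type-$i$ utility $r_i(\boldsymbol x^*)f_{X_{\boldsymbol x^*}}(T)\ge\lambda^*\theta(X_{\boldsymbol x^*})T$.

Conversely, take $X$ with $\mathbf EX\le C$ and $q=\mathbf P(X>0)>0$. Consider an instance with one utility and one action. With probability $q$, a request has utility $1$ and duration distributed as $X$ given $X>0$. Otherwise it has utility $0$ and duration $1$. Here $\lambda^*=q$.

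Durations are unseen when decisions are made, so we may draw those of the valuable requests from one i.i.d. sequence in order of acceptance. Apply Lemma 7, with $\mathcal E$ the set of slots holding a valuable request. It shows that accepting exactly these requests whenever possible is optimal. Hence $\mathrm{OPT}^*_\infty=q\,\theta(X)$. ∎

### A.3 Proof of Lemma 2

View the free units as waiting at a server that dispatches one unit per slot. We bound this server by a processor-sharing server, following an idea used for packet routing in [18]. The resulting product form is classical [5], and we verify it directly. Put $Y=\max\{X,1\}$ and $\rho=\mathbf EY-1$. We may assume $\rho>0$.

*The auxiliary system.* Fix an integer $M\ge2$. In continuous time, each of $C$ labeled units alternates between a *visit* of $M$ phases at the server and an *absence* of $M(Y-1)$ phases. A fresh $Y$ is drawn at the end of each visit. Phases are exponential. An absent unit completes them at rate $M$, and when $n$ units are visiting, each completes them at rate $M/n$.

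The successive phases of one unit form a finite Markov chain. It has an invariant measure $\nu$ with mass $1/M$ on each visit phase, and mass $\mathbf P(M(Y-1)\ge v)/M$ on the absence state with $v$ phases left. The total masses of these two groups are $1$ and $\rho$.

For a joint state $z$ with $n(z)$ visitors, let $\pi(z)\propto n(z)!\prod_u\nu(z_u)$. The flow out of $z$ through moves of unit $u$ is proportional to $M\,n_{-u}(z)!\prod_{u'}\nu(z_{u'})$, where $n_{-u}$ counts the other visitors. By invariance of $\nu$, this equals the flow into $z$ through moves of $u$. So $\pi$ is stationary. Under $\pi$, the server is empty with probability
$$\frac{\rho^C}{\sum_{n=0}^C\binom Cn\,n!\,\rho^{C-n}}=B(C,\rho).$$
Visit phases are uniform under $\pi$, so visits end at rate $1-B(C,\rho)$.

Start from $\pi$, and ignore the visits in progress at time $0$. Let $c_1<c_2<\cdots$ be the end times of the other visits, and let $Y_1,Y_2,\dots$ be the i.i.d. draws made at those times. Fix an integer $T$ and put $N=\#\{n:c_n\le T\}$. Then
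$$\mathbf EN\ge(1-B(C,\rho))T-C.$$
Also $\mathbf EN^2\le T^2+T$, because $MN$ is dominated by a Poisson variable of mean $MT$.

*The comparison.* The server works at unit speed, and each visit needs work distributed as the average of $M$ unit exponentials. Let $\delta=T/(T+1)$. Let $\mathcal G$ be the event that:

- each of the first $T+2+C$ visits to begin needs work at least $\delta$;
- the absence after $c_n$ lasts at least $\delta(Y_n-1)$ for all $n\le T+2$.

By the law of large numbers, $\mathbf P(\mathcal G)\to1$ as $M\to\infty$. Note that the first $T+2$ visits to end are among the first $T+2+C$ to begin.

Let $(a_n)$ be the greedy schedule for $(Y_n)$ from the empty state. We show by induction that, on $\mathcal G$, $c_n\ge\delta a_n$ for all $n\le T+2$.

If no slot before $a_n$ is blocked, then $c_n\ge\delta n=\delta a_n$. Otherwise, let $t$ be the last blocked slot before $a_n$, and let $m$ be the number of greedy jobs started before $t$. Then $a_n=t+n-m$, and exactly $m-C$ indices $i$ satisfy $a_i+Y_i\le t$.

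Among the first $n$ visits to end, consider those that begin before time $\delta t$. At most $C$ of them are the first counted visit of their unit. Each of the others follows the absence after a distinct $c_i$ with $i<n$. By induction, that absence ends no earlier than $\delta(a_i+Y_i-1)$, which forces $a_i+Y_i\le t$. So at most $C+(m-C)=m$ of these visits begin before $\delta t$. At least $n-m$ receive all their work during $[\delta t,c_n]$, and hence $c_n\ge\delta(t+n-m)=\delta a_n$.

On $\mathcal G$, it follows that $c_{T+2}>T$ and $N\le\#\{n:a_n\le T+1\}$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(1)$ to $\mathbf EN$ as $M\to\infty$. Thus $(1-B(C,\rho))T-C\le f_X(T+1)$. Divide by $T$ and let $T\to\infty$. ∎

### A.4 Proof of Lemma 3

Record which of the last $d$ slots started a job of duration $d$, as a binary string. Consider the law of $d$ independent Bernoulli$(q)$ bits conditioned on having at most $C$ ones, which is Engset's truncated binomial law.

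Deleting the first bit or the last bit leaves the same distribution. Given the first $d-1$ bits, the last is Bernoulli$(q)$ if they contain fewer than $C$ ones, and is zero otherwise. This is the transition rule of the loss system, so the law is stationary. It is the only stationary law, because the zero string is reachable from every state.

The last slot is blocked exactly when the string has $C$ ones and ends in zero. This has probability $(s/d)\,\mathbf P(W=C\mid W\le C)$. For $1\le n\le C$,
$$\frac{\mathbf P(W=n-1)}{\mathbf P(W=n)}=\frac{ns}{(d-n+1)\rho}\le\frac n\rho.$$
The right side is the corresponding ratio for the weights $\rho^n/n!$. Hence $\mathbf P(W=C\mid W\le C)\ge B(C,\rho)$. ∎

### A.5 Proof of Lemma 5

Let $b=\lfloor s/L\rfloor$. Cover the window with $m=\lceil d/(b+1)\rceil\le Le^L+1$ blocks of $b+1$ slots. Then $\ln(2m)\le L+\ln(4L)$.

*First slots of blocks.* For $\xi>0$, we have $\mathbf Ee^{\xi(s-Z_t)}\le\exp(s(e^{-\xi}-1+\xi))$. By Jensen's inequality, the expected maximum of $(s-Z_t)^+$ over the $m$ first slots is at most
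$$\frac{\ln(2m)+s(e^{-\xi}-1+\xi)}{\xi}.$$
Put $y=\varphi(\ln(2m)/s)$. If $y<1$, the choice $\xi=-\ln(1-y)$ makes this expression equal to $sy$. If $y=1$, the bound $sy$ is trivial. By concavity of $\varphi$,
$$sy\le\Big(1+\frac{\ln(4L)}{L}\Big)h.\tag{5}$$

*Oscillation within a block.* Consider a block starting at $t$, and let $A(v)=\#\{u:t<u+X_u\le t+v\}$. Then $Z_t-Z_{t+v}=v-A(v)$, so $\mathbf EA(v)=v$. Put $\Delta=\max_{0\le v\le b}(v-A(v))$. Symmetrization with independent uniform signs $\zeta_u$ gives
$$\mathbf Ee^{\xi\Delta}\le\mathbf E\exp\Big(2\xi\max_{0\le v\le b}\sum_u\zeta_u\mathbf I\{t<u+X_u\le t+v\}\Big).$$

Condition on the durations and order the indices by $u+X_u$. The inner maximum is at most the maximum of a simple random walk with $A(b)$ steps. The reflection principle therefore gives
$$\mathbf Ee^{\xi\Delta}\le2\,\mathbf Ee^{2\xi^2A(b)}\le2\exp\big(b(e^{2\xi^2}-1)\big),$$
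where the second step uses that $A(b)$ is a sum of independent indicators. For $\xi\le1/2$, this is at most $2e^{3b\xi^2}$. For $\xi>1/2$, the bound $\mathbf Ee^{\xi\Delta}\le2e^{3b\xi^2}$ follows from $\Delta\le b$.

Consequently, the expected maximum of $\Delta$ over all blocks is at most $\sqrt{12\,b\ln(2m)}$. This is zero if $s<L$. If $s\ge L$, it is $O(\sqrt s)$, which is $O(h/\sqrt L)$ by (2). Adding (5) proves the lemma. ∎

### A.6 Proof of Lemma 6

Put $\ell=ns$, which is less than $d$ for large $L_0$. Then $X\ge1$ and $\mathbf EX=d-s$. The variable $Z_t$ counts the short durations among the slots in $(t-d,t-d+\ell]$, so it has law $P=\mathrm{Bin}(\ell,s/\ell)$.

Let $m=\lfloor e^L/n^2\rfloor$ and $w=m\ell\le d/n$. A window of length $w$ contains $m$ independent copies of $Z_t$. Set
$$L'=\Big(1-\frac1n\Big)\ln\frac m{4L}.$$
Then $L'=L-O(\ln L)$, and $L/2\le L'\le L$ for large $L_0$.

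*Case $s\le L'$.* Here $h=s$, and $P(0)=(1-1/n)^{ns}\ge e^{-s/(1-1/n)}\ge4L/m$. Hence $H(w)\ge(1-e^{-4L})h$.

*Case $s>L'$.* Let $v=\lceil s(1-\varphi(L'/s))\rceil\in[1,s]$ and $P'=\mathrm{Bin}(\ell,v/\ell)$. The ratio $P(z)/P'(z)$ is nondecreasing in $z$. At $z=v$ it equals $e^{-\kappa(v)}$, where
$$\kappa(y)=y\ln\frac ys+(\ell-y)\ln\frac{\ell-y}{\ell-s}.$$
Both $\kappa(y)$ and $s\psi(1-y/s)$ vanish at $y=s$, as do their first derivatives. Their second derivatives are $1/(y(1-y/\ell))$ and $1/y$. Since $y/\ell\le1/n$ on $(0,s]$,
$$\kappa(v)\le\frac{s\,\psi(1-v/s)}{1-1/n}\le\ln\frac m{4L}.$$

An integer mean of a binomial law is also a median [13]. With Chebyshev's inequality, this gives $P'([v,v+2\sqrt s])\ge1/4$. Therefore $P([0,v+2\sqrt s])\ge L/m$. With probability at least $1-e^{-L}$, one of the $m$ copies satisfies
$$s-Z_t\ge s\,\varphi(L'/s)-3\sqrt s\ge\frac{L'}Lh-3\sqrt s,$$
where the last step uses concavity. Finally, (2) and $s>L/2$ give $\sqrt s\le h\sqrt{2/L}$. ∎

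### A.7 Proof of Theorem 3

Call slot $t$ *good* if the estimates of Procedure ① at $t$ satisfy, for all $i,j,k$,
$$|\tilde r_{ijk}-r_{ijk}|\le\omega_{jk},\qquad|\tilde d_{jk}-d_{jk}|\le d\,\omega_{jk},\qquad\|\tilde{\boldsymbol p}-\boldsymbol p\|_1\le\epsilon.$$
Apply Hoeffding's inequality, with union bounds over the possible counts and the $2^J$ sets of types. Slot $t$ fails to be good with probability at most $(2(I+1)JKt+1)e^{-\Lambda_t}\le t^{-3}$.

Measure regret against $\alpha^*\lambda^*$ per slot, for a fixed utility $i$. An epoch starting at $t$ lasts at most $t$ slots. Epochs that do not start in a good slot therefore contribute at most $\sum_t2t\cdot t^{-3}=O(1)$.

Now condition on the history before an epoch that starts in a good slot, and let $\boldsymbol x$ be its rule. The optimal LP solution is feasible in Procedure ②, with objective at least $\lambda^*-\epsilon$. Hence, with
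$$\eta=\frac{2d}C\Big(\epsilon+\sum_{j,k}p_jx_{jk}\omega_{jk}\Big),$$
we have $r_i(\boldsymbol x)\ge\lambda^*-\eta$ and $\mathbf EX_{\boldsymbol x}\le(1+\eta)C$.

The rule $\boldsymbol x/(1+\eta)$ is feasible for the true LP. Theorem 1 and Lemma 1(c) then give $\theta(X_{\boldsymbol x})\ge\alpha^*/(1+\eta)$. Since $\lambda^*\le1$, it follows that $(\lambda^*+\eta)\,\theta(X_{\boldsymbol x})\ge\alpha^*\lambda^*$.

Let $\tau$ be the length of the epoch, truncated at the horizon, and let $U$ be its number of open slots. By Lemma 1(b), its expected utility is
$$r_i(\boldsymbol x)\,\mathbf EU\ge(\lambda^*+\eta)\,\mathbf EU-2\eta\,\mathbf EU\ge\alpha^*\lambda^*\,\mathbf E\tau-2d-2\eta\,\mathbf EU.$$
Moreover, $\sum_{j,k}p_jx_{jk}\omega_{jk}\,\mathbf EU$ is the expected sum of $\omega_{jk}$ over the actions taken in the epoch.

It remains to sum over epochs, of which there are $O(JK\ln(2T))$. The value of $\epsilon$ in force in slot $u$ is $O(\sqrt{(J+\Lambda_T)/u})$. The value of $\omega_{jk}$ in force at the $n$-th use of $(j,k)$ is at most $2\sqrt{\Lambda_T/n}$. By Cauchy–Schwarz, these values sum to $O(\sqrt{JKT\Lambda_T})$. This proves the bound against $\lambda^*$, and (1) gives the bound against $\mathrm{OPT}^*_T$. ∎

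### A.8 Proof of Theorem 4

Let $\sigma$ denote the right side of (4).

*Proof that $\sigma^*\ge\sigma$.* We average an optimal policy over its open slots, as in [6, 8]. Let $\bar U$ be its expected number of open slots up to $T$, and set $x_{jk}=\mathbf EN_{jk}/(p_j\bar U)$. This is a rule, and $T\cdot\mathrm{OPT}^*_T=\bar U\min_ir_i(\boldsymbol x)$.

Put $Y=\max\{X_{\boldsymbol x},1\}$. Treating each rejection in an open slot as a job of duration one preserves feasibility, so $\bar U\,\mathbf EY\le C(T+d)$. Since also $\bar U\le T$, we obtain $\theta(Y)\ge\sigma\bar U/(T+d)$. The static policy thus has value at least $\sigma\frac T{T+d}\mathrm{OPT}^*_T$. Let $T\to\infty$.

*Proof that $\sigma^*\le\sigma$.* Fix $Y$. Write $P_k=\mathbf P(Y=k)$ on its support, and let $c=\min_kP_k$. Take one request type. For each $k$ in the support, action $k$ lasts exactly $k$ slots and yields $c/P_k$ of utility $k$ and nothing else.

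A rule with $q=\min_kx_k/P_k$ has value $cq\,\theta(X_{\boldsymbol x})$. By Lemma 1(c), this is at most $c\,\theta(Y)$.

For a dynamic policy, let $a=\min\{1,C/\mathbf EY\}$. Form a list of $n$ integers with $\lfloor naP_k\rfloor$ copies of each $k$ and zeros elsewhere. Increase one entry, if necessary, so that the sum is $nC$. Order the list by Lemma 8 and extend it periodically.

The map $t\mapsto t+g_t$ is then a bijection of $\mathbb Z$. Hence $\#\{u:u\le t<u+g_u\}$ does not depend on $t$, and so it equals its average, $C$. This is the classical construction of a juggling pattern with $C$ balls [16].

In each slot $t\ge1$, take the action named by the original entry, and reject at zeros. This policy is feasible, and every utility accrues at a rate tending to $ca$ as $n\to\infty$. Therefore $\sigma^*\le\theta(Y)/a$.

*The explicit bounds.* Put $\rho=\mathbf EY-1$. By Lemma 2, the expression in (4) is at least $(1-B(C,\rho))\max\{1,(\rho+1)/C\}$. This decreases for $\rho\le C-1$. It increases afterwards, because
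$$(\rho+1)(1-B(C,\rho))=\mathbf E\min\{N+1,C\},$$
where $N$ is Poisson$(\rho)$ conditioned on $N\le C$, which is stochastically increasing in $\rho$. Hence $\sigma^*\ge1-B(C,C-1)$.

The opposite bound is trivial for $C=1$. For $C\ge2$, apply Lemma 3 with $\rho=C-1$ and $Y\in\{1,d\}$, which has mean $C$.

Finally, $\sigma^*\ge\alpha^*$ by Theorem 1 and (1), and the law in Lemma 6 is admissible in (4) with mean $C$. The proofs of Theorem 2(b) and (c) therefore apply to $\sigma^*$ when $C\ge2$. ∎

### A.9 Proof of Theorem 5

Fix an optimal solution of the relaxation. Draw its duration $X_u$ in every slot, and set $X_u=0$ for $u\le0$. Let $g=\lceil s\,\varphi(\ln d/s)\rceil$ and $\gamma=1-\min\{s,g+2\}/d$. If $g+2\ge s$, reset $g$ to $s$.

Choose a uniformly random set of $g$ residues modulo $d$, and close all slots with those residues. Consider any policy that starts only the jobs drawn above, and only in slots that are not closed.

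Condition on slot $t$ not being closed. Let $V$ count the slots $u\in(t-d,t)$ that are not closed and satisfy $u+X_u\le t$. If $t$ is blocked, then $d-1-g-V\ge C$, that is, $V\le s-1-g$. This is impossible when $g=s$.

Suppose $g<s$, and put $q_u=\mathbf P(u+X_u\le t)$ for $u\in(t-d,t)$. Feasibility gives $\sum_uq_u\ge s-1$. Any $n$ of these slots are all closed with probability at most $(g/(d-1))^n$. Expanding $\mathbf Ee^{-\xi V}$ as a polynomial in the closure indicators, whose coefficients are nonnegative, gives
$$\mathbf Ee^{-\xi V}\le\prod_u\Big(1-q_u\Big(1-\frac g{d-1}\Big)(1-e^{-\xi})\Big)\le e^{-(s-2)(1-e^{-\xi})},$$
where the last step uses $s^2\le d$. With $e^{-\xi}=1-g/s$, Markov's inequality yields
$$\mathbf P(V\le s-1-g)\le e^{2(1-e^{-\xi})-\xi}\,e^{-s\psi(g/s)}\le\frac2d.$$

In both cases, slot $t$ is open and not closed with probability $\pi_t\ge\gamma$. We now equalize these probabilities, in the spirit of [2]. Proceeding forward in time, whenever slot $t$ is open and not closed, follow its rule with probability $\gamma/\pi_t$. Each slot's rule is then followed with probability exactly $\gamma$, independently of that slot's draws. Every expected utility is therefore $\gamma$ times its value in the relaxation. ∎
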